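# A Sharp Bias Threshold for Stochastic Artificial Potentials among Small Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent that seeks the minimum of a strongly convex function in $\mathbb R^n$, $n\ge2$, by descending a bounded noisy estimate of the gradient of a Rimon–Koditschek potential. Its sensors are miscalibrated. One constant matrix turns the measured gradient of the objective by at most $\alpha$, and another turns the measured obstacle normals by at most $\theta$. The obstacles are disjoint ellipsoids of axis ratio at most $\chi$ that are small compared with their distance to the goal, and the workspace is a sublevel set of the objective. We show that, for large order parameter and small steps, the tolerable errors are delimited by
$$\cot(\alpha+\theta)-\tan\alpha=\chi-1/\chi .$$
If the left side is larger and the noise excites all directions, the agent reaches the goal safely with probability one. If it is smaller, we construct a world and a miscalibration for which, from every position outside a ball containing the obstacles, the agent never approaches the goal except with exponentially small probability. This world meets the known geometric condition for navigation with any prescribed margin, and all its undesired equilibria are saddles. Among balls the threshold for a gradient error alone is $45^\circ$. No positive error is tolerable for all axis ratios.

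## I. Introduction

Artificial potentials steer a robot by adding a repulsion from the obstacles to an attraction towards the goal. Koditschek and Rimon [2] showed that among spheres this can be done without creating local minima. Paternain, Koditschek and Ribeiro [3] extended the construction to convex objectives and obstacles under a geometric condition. Later work removed that condition for ellipsoids by using exact information about their centers and the goal [4], and replaced gradient readings by scalar ones [5].

Paternain and Ribeiro [1] study the case of noisy measurements. Their main theorem asserts almost sure convergence for biased estimates when the bias vanishes on the boundary of the free space, decays with the order parameter $k$, and satisfies a Regularity Assumption based on structural stability. They leave open whether this last assumption reflects a limit of the method or of its analysis. Their hypotheses also exclude a simple source of bias, a sensor mounted at a wrong angle.

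Without obstacles, any gradient error of less than a right angle is harmless [6]. For a fixed nonconvex function, a small bias leaves the iterates near the critical set, with constants that depend on the function [7]. Mestres et al. [8] show that a safety filter can produce a limit cycle with one ball in $\mathbb R^3$. We know of no earlier result that identifies how much bias navigation tolerates over a class of worlds.

We determine this tolerance for small ellipsoids (Section II) and linearly miscalibrated sensors (Section III), when $k$ is large and the steps are small. The answer does not depend on the dimension or on the number of obstacles. Below the threshold, exciting noise gives convergence with probability one and no structural stability assumption is needed (Theorem 2, Section IV). Above it, the obstacles can form a closed staircase around the goal, together with a funnel that leads to it from every direction (Theorem 3, Section V). A variant shows that the Regularity Assumption cannot be dropped from [1]. The same worlds defeat logarithmic barriers and high gain safety filters (Section VI). Section VII evaluates the threshold.

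Three earlier ideas are related to the proofs. Comparing the points where a robot meets and leaves an obstacle goes back to bug algorithms [11]. Sideways transport by an array of obstacles is the principle of deterministic lateral displacement in microfluidics [9]. Moving obstacles that force a robot backwards appear in [10].

## II. Problem Formulation

We work in $\mathbb R^n$ with $n\ge2$ and place the goal at the origin.

**Assumption 1 (Objective function).** The function $f_0$ is $C^3$ on $\mathbb R^n$ and has minimum $f_0(0)=0$. The eigenvalues of its Hessian lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. We write $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Assumption 2 (Workspace and obstacles).** The workspace is $\{\beta_0\ge0\}$, where $\beta_0=\bar f-f_0$ and $\bar f>0$. The obstacles are nonempty sets $\mathcal O_i=\{\beta_i<0\}$, $i=1,\dots,m$, with $\beta_i$ smooth and strongly convex. Their closures are disjoint, lie in the interior of the workspace and miss the goal.

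The free space $\mathcal F$ is the workspace minus the obstacles. Let $d_i$ be the distance to $\mathcal O_i$, $\mathbf n_i=\nabla\beta_i/\|\nabla\beta_i\|$ and $\beta=\prod_{i=0}^m\beta_i$. The Rimon–Koditschek potential is $\varphi_k=f_0/(f_0^k+\beta)^{1/k}$. In the interior of $\mathcal F$ its gradient is a positive multiple of $\nabla f_0-(f_0/k)\nabla\log\beta$. By [3], $\varphi_k$ is a navigation function for large $k$ if
$$\kappa\,\frac{\nabla\beta_i(x)^Tx}{\|x\|^2}<\mu^i_{\min}\qquad\text{for all }x\in\partial\mathcal O_i,\ i\ge1,\tag{1}$$
where $\mu^i_{\min}$ is the least eigenvalue of the Hessian of $\beta_i$. We focus on worlds where (1) holds with a margin.

**Definition 1.** A *$(\chi,\eta)$-world* has $\beta_i(x)=(x-c_i)^TA_i(x-c_i)-1$ for $i\ge1$, where the semiaxes of $\mathcal O_i$ lie in $[r_i/\chi,r_i]$ and $\kappa r_i\le\eta\|c_i\|$.

We always take $\eta\le1/4$. On $\partial\mathcal O_i$ we then have $\|\nabla\beta_i\|\le2\chi/r_i$ and $\|x\|\ge\|c_i\|/2$, while $\mu^i_{\min}\ge2/r_i^2$. Hence the left side of (1) is at most $2\chi\eta$ times the right side. The number of obstacles and the gaps between them are unrestricted.

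As in [1], the agent follows the recursion
$$x_{t+1}=x_t-\varepsilon_t\hat g_t,\qquad \varepsilon_t=\varepsilon_0/(1+\zeta t),\tag{2}$$
with $\zeta>0$ fixed and $x_0\in\operatorname{int}\mathcal F$. The iterates are adapted to a filtration $\mathcal G_t$, and $e_t=\hat g_t-\mathbb E[\hat g_t|\mathcal G_t]$ is the noise.

## III. Sensor Model

A matrix $P$ *turns by at most* $\alpha$ if it is invertible and $\angle(w,Pw)\le\alpha$ for all $w\neq0$. Throughout, $\alpha,\theta\in[0,\pi/2)$ and $\cot0=\infty$.

### A. Circle Fitting with Miscalibrated Sensors

The estimator of [1] replaces each obstacle within range by a circle of radius $R_i$. It uses $\hat\beta_i=\hat d_i^2+2\hat R_i\hat d_i$ for the obstacle function and $2(\hat d_i+\hat R_i)\hat{\mathbf n}_i$ for its gradient. Suppose that the readings are independent, the scalar ones are unbiased, and $\hat d_i$ has standard deviation $\sigma d_i$. Suppose also that the gradient and normal readings have means $P\nabla f_0$ and $Q\nabla d_i$. The mean of the estimator is then a positive multiple of
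$$P\nabla f_0-\frac{f_0}{k}\,Q\sum_{i\text{ in range}}\Big(\frac1{d_i}+\frac{1-\sigma^2}{(1+\sigma^2)d_i+2R_i}\Big)\nabla d_i .$$
Each summand differs from $\nabla\log\beta_i$ by a bounded field, and $\nabla\log\beta_i$ is bounded where $\mathcal O_i$ is out of range. Adding a repulsion from the outer wall leads to the following model.

### B. General Model Assumptions

**Assumption 3 (Estimator).** The estimate has three properties.

- **Miscalibrated.** $\mathbb E[\hat g_t|\mathcal G_t]=a(x_t)h_k(x_t)$, where
$$h_k=P\nabla f_0-\frac{f_0}{k}\big(Q\nabla\log\beta+b\big).\tag{3}$$
The constant matrices $P$ and $Q$ turn by at most $\alpha$ and $\theta$. The field $b$ is bounded. The function $a$ has a positive lower bound on each compact subset of $\operatorname{int}\mathcal F$.
- **Bounded.** $\|\hat g_t\|\le B$.
- **Repulsive.** For some $\gamma>0$ and all $i\ge0$, we have $-\hat g_t^T\nabla\beta_i(x_t)\ge\gamma$ whenever $\beta_i(x_t)\le\gamma$.

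Here $a$, $B$, $\gamma$ may depend on $k$, but $P$, $Q$, $b$ do not.

**Assumption 4 (Smoothness and excitation).** There is $\delta_0>0$, independent of $k$, such that the following holds on each collar $\mathcal N_i=\{0<\beta_i\le\delta_0\}$, $i\ge1$. The field $b$ is Lipschitz, $a$ and $b$ are $C^2$, and $\mathbb E[(w^Te_t)^+|\mathcal G_t]\ge c(x_t)$ for all unit vectors $w$, where $c$ is continuous and positive.

We shrink $\delta_0$ so that $\delta_0\le3$ and the closed collars miss the goal, the wall and each other. Some excitation is needed, since a noiseless agent placed at a saddle never moves. Both assumptions hold, with $b=0$, for
$$\hat g_t=\beta(x_t)\big(h_k(x_t)+\xi_t\big),\tag{4}$$
where the $\xi_t$ are independent and uniform in the unit ball.

## IV. Bias Below the Threshold

In this section we prove convergence when
$$\cot(\alpha+\theta)-\tan\alpha>\chi-1/\chi.\tag{5}$$
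We begin with collision avoidance, which uses only the last two properties of Assumption 3.

**Lemma 1.** *There is $\bar\varepsilon>0$, depending on the world, $B$ and $\gamma$, such that $\varepsilon_0\le\bar\varepsilon$ implies $\beta_i(x_t)\ge\min\{\beta_i(x_0),\gamma/2\}$ for all $i\ge0$ and all $t$.*

*Proof.* If $\beta_i(x_t)\le\gamma$, Taylor's formula gives $\beta_i(x_{t+1})\ge\beta_i(x_t)+\varepsilon_t\gamma-C\varepsilon_t^2B^2\ge\beta_i(x_t)$. Otherwise one step lowers $\beta_i$ by at most $C\varepsilon_0B\le\gamma/2$. ∎

From now on $\varepsilon_0\le\bar\varepsilon$. The martingale $M_t=\sum_{s<t}\varepsilon_se_s$ is bounded in $L^2$, so it converges almost surely. For a vector $M$, interpolate the points $x_t+M_t-M$ linearly, giving duration $\varepsilon_ta(x_t)$ to the $t$-th segment. The resulting curve $y(\tau)$ is defined for all $\tau\ge0$, and on the $t$-th segment
$$\dot y=-h_k(x_t),\qquad \|y-x_t\|\le\|M_t-M\|+\varepsilon_tB.\tag{6}$$
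The next lemma adapts a standard Lyapunov argument [12] to a field that need not be continuous.

**Lemma 2.** *Fix a sample path on which $M_t$ converges and $x_t$ eventually lies in a compact set $\mathcal K\subset\operatorname{int}\mathcal F$. Let $V$ be locally Lipschitz on $\operatorname{int}\mathcal F$ and take finitely many values on a relatively closed set $\Lambda$. Suppose that each point of $\mathcal K\setminus\Lambda$ has a neighborhood $U$ on which $V$ is the minimum of finitely many $C^1$ functions $V_j$ with $\inf_{x,y\in U}\nabla V_j(y)^Th_k(x)>0$. Then $\operatorname{dist}(x_t,\Lambda)\to0$.*

*Proof.* Take $M=\lim M_t$ in (6). By compactness, for each $\rho>0$ there is $c>0$ such that $\frac d{d\tau}V(y)\le-c$ for almost all large $\tau$ with $\operatorname{dist}(y,\Lambda)\ge\rho$. So $V(y)$ eventually cannot cross upwards any closed interval that misses $V(\Lambda)$, and therefore it converges. Since $y$ has bounded speed, each late visit to distance $2\rho$ from $\Lambda$ lowers $V(y)$ by a fixed amount. Such visits must stop. ∎

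Let $\phi_i=\angle(\nabla f_0,\mathbf n_i)$. Informally, an agent sliding on $\partial\mathcal O_i$ can climb only where $\phi_i\le\alpha+\theta$, and it can leave only where $\phi_i\ge\pi/2-\alpha$. It cannot cycle among obstacles if every exit is lower than every point where climbing is possible. We formalize this next.

**Lemma 3.** *Let Assumptions 1–3 hold. Suppose that, for all $i\ge1$ and $p,q\in\partial\mathcal O_i$,*
$$\phi_i(p)\le\alpha+\theta\ \text{ and }\ \phi_i(q)\ge\pi/2-\alpha\quad\Longrightarrow\quad f_0(q)<f_0(p).\tag{7}$$
*Fix $\delta_1>0$. For all large $k$ and every $x_0$, almost surely either $x_t\to0$ or there is $i\ge1$ with $\beta_i(x_t)\le\delta_1$ for all large $t$.*

*Proof.* See Appendix A. ∎

The threshold comes from the following property of ellipsoids.

**Lemma 4.** *Let $p,q$ be boundary points of an ellipsoid of axis ratio at most $\chi$, with outer normal $\mathbf n$. Let $0<\phi_1<\phi_2\le\pi/2$ and $\phi_1+\phi_2\ge\pi/2$. If a unit vector $z$ satisfies $z^Tp\le z^Tq$, $\angle(z,\mathbf n(p))\le\phi_1$ and $\angle(z,\mathbf n(q))\ge\phi_2$, then $\cot\phi_1-\cot\phi_2\le\chi-1/\chi$.*

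*Proof.* Write the boundary as $x^TAx=1$. The set where $\angle(z,\mathbf n)\le\phi_1$ is connected and contains the maximizer of $z^Tx$. Moving $p$ within it, we may assume $z^Tp=z^Tq$.

Let $u=(q-p)/\|q-p\|$, which is orthogonal to $z$. Since $u^TA(p+q)=0$, we can write
$$Ap=\mu(-u+s_1z+w_1),\qquad Aq=\mu(u+s_2z+w_2),$$
with $\mu=\frac12\|q-p\|u^TAu$ and $w_j\perp u,z$. Subtracting and using the Kantorovich inequality gives
$$D:=\|(s_1-s_2)z+w_1-w_2\|=2\tan\angle(u,Au)\le\chi-1/\chi .$$

Put $t_j=\cot\phi_j$, so that $t_1t_2\le1$. The angle conditions read $s_1\ge t_1\sqrt{1+\|w_1\|^2}$ and $s_2\le t_2\sqrt{1+\|w_2\|^2}$. If $t_2=0$, then $D\ge s_1-s_2\ge t_1$ and we are done. Otherwise let $\xi=t_2w_2/\sqrt{1+\|w_2\|^2}$. Direct substitution and the Cauchy–Schwarz inequality give, respectively,
$$s_2-\xi^Tw_2\le\sqrt{t_2^2-\|\xi\|^2},\qquad s_1-\xi^Tw_1\ge\sqrt{t_1^2-\|\xi\|^2}.$$
Therefore
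$$D\sqrt{1+\|\xi\|^2}\ge\int_{t_2}^{t_1}\frac{t\,dt}{\sqrt{t^2-\|\xi\|^2}}\ge\int_{t_2}^{t_1}\Big(1+\frac{\|\xi\|^2}{2t^2}\Big)dt=(t_1-t_2)\Big(1+\frac{\|\xi\|^2}{2t_1t_2}\Big).$$
Since $t_1t_2\le1$, we get $D\ge t_1-t_2$. ∎

It remains to rule out trapping by a single obstacle. The next lemma holds on both sides of the threshold.

**Lemma 5.** *There is $\eta_0(\alpha,\theta,\chi)>0$ such that the following holds in any $(\chi,\eta_0)$-world, under Assumptions 1–4 and for large $k$. The field $-h_k$ has exactly one zero $s_i$ in $\mathcal N_i$, and it is hyperbolic with $n-1$ unstable directions. Moreover, there is a smooth function $W_i$ on $\operatorname{int}\mathcal F$ with $\nabla W_i^Th_k>0$ on $\mathcal N_i\setminus\{s_i\}$.*

*Proof.* See Appendix B. ∎

Saddles are avoided by virtue of a known result.

**Theorem 1 (Pemantle [13]).** *Let $x_{t+1}=x_t+\varepsilon_t(F(x_t)-e_t)$, with steps as in (2) and bounded martingale differences $e_t$. Let $s$ be a hyperbolic zero of $F$ with an unstable direction. Suppose that near $s$ the field $F$ is $C^2$ and $\mathbb E[(w^Te_t)^+|\mathcal G_t]\ge c>0$ for all unit $w$. Then $\Pr(x_t\to s)=0$.*

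We can now state the positive half of the result.

**Theorem 2.** *If (5) holds, there is $\eta=\eta(\alpha,\theta,\chi)>0$ with the following property. In every $(\chi,\eta)$-world, under Assumptions 1–4, there is $K$ such that for $k>K$, $\varepsilon_0\le\bar\varepsilon$ and every $x_0\in\operatorname{int}\mathcal F$, the iterates stay in $\mathcal F$ and converge to the goal with probability one.*

*Proof.* Let $\phi_2=\pi/2-\alpha$. By (5), we can choose $\phi_1\in(\alpha+\theta,\phi_2)$ with $\cot\phi_1-\cot\phi_2>\chi-1/\chi$. For $p,q\in\partial\mathcal O_i$,
$$\|\nabla f_0(p)-\nabla f_0(q)\|\le2\lambda_{\max}r_i\le4\eta\|\nabla f_0(q)\|.$$
Take $\eta\le\eta_0$ so small that these gradients make an angle of at most $\phi_1-\alpha-\theta$.

Suppose that (7) fails at $p,q$, and let $z$ be the direction of $\nabla f_0(q)$. Convexity and $f_0(p)\le f_0(q)$ give $z^Tp\le z^Tq$. Lemma 4 then contradicts the choice of $\phi_1$. So (7) holds.

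By Lemma 3 with $\delta_1=\delta_0/2$, the iterates converge to the goal or remain in one collar. In the second case Lemmas 1, 2 and 5 give $x_t\to s_i$, which has probability zero by Theorem 1. ∎

For rotated sensors among disks, the restriction on size can be removed.

**Corollary 1.** *Let $n=2$, $f_0=\|x\|^2/2$ and $\beta_i=\|x-c_i\|^2/r_i^2-1$ with arbitrary radii. Let $P,Q$ be rotations, $b=0$ and $2\alpha+\theta<\pi/2$. Under Assumptions 2–4, the conclusion of Theorem 2 holds.*

*Proof.* On $\partial\mathcal O_i$ we have $2r_i\cos\phi_i=\|x\|-(\|c_i\|^2-r_i^2)/\|x\|$. This increases with $\|x\|$, which gives (7). It also gives $\cos\phi_i/\|x\|<1/(2r_i)$.

Near the disk, $Q^{-1}P\nabla\log f_0=2Q^{-1}Px/\|x\|^2$ is the gradient of a harmonic function $U$. Hence $h_k=f_0Q\nabla W$ with $W=U-\frac1k\log\beta$. As $k\to\infty$, the critical points of $W$ in $\mathcal N_i$ approach boundary points where $\nabla U$ is a positive multiple of $\mathbf n_i$. The normal second derivative of $W$ there tends to $+\infty$, and the tangential one tends to $\|\nabla U\|(\cos\phi_i/\|x\|-1/r_i)<0$.

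So for large $k$ these critical points are nondegenerate, finite in number, and hyperbolic saddles of $h_k$. Apply Lemma 3, then Lemma 2 with $V=W$, and then Theorem 1. ∎

## V. Bias Above the Threshold

We now assume
$$\cot(\alpha+\theta)-\tan\alpha<\chi-1/\chi.\tag{8}$$
Fix orthonormal vectors $u,z$ spanning a plane $\Pi$, let $J=uz^T-zu^T$, and set
$$f_0(x)=\|x\|^2/2,\qquad P=I-\tan\alpha\,J,\qquad Q=I+\tan\theta\,J.\tag{9}$$
These matrices turn by at most $\alpha$ and $\theta$, and they commute with the rotations of $\Pi$. The construction uses only that the repulsion has short range, which we express as follows.

**Definition 2.** A *$\delta$-path* of a field $v$ is a locally Lipschitz curve that avoids the open obstacles and satisfies, almost everywhere,
$$\dot y=v(y)+E+\sum_{i\ge1}\lambda_iQ\mathbf n_i(y).$$
Here $\|E\|\le\delta$, $\lambda_i\ge0$, and $\lambda_i=0$ when $d_i(y)>\delta$. We call the terms of the sum *pushes*.

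**Lemma 6.** *Let $\bar y$ be a $0$-path on $[0,T]$ of a constant field among finitely many ellipsoids with disjoint closures. There is $C$ with the following property. If $y$ is a $\delta$-path starting at a time $\tau_0\in[0,T]$ and $\Delta=\|y(\tau_0)-\bar y(\tau_0)\|+\delta\le1/C$, then $\|y-\bar y\|\le C\Delta$ while both are defined.*

*Proof.* See Appendix C. ∎

### A. A Staircase

We first freeze the field at $v=-Pz=\tan\alpha\,u-z$ and call $z^Tx$ the height. The unit vector $\nu=\cos\alpha\,u+\sin\alpha\,z$ is orthogonal to $v$. A unit vector $\xi\in\Pi$ with $\xi^Tv>0$ and $\xi^Tu>0$ is chosen below.

**Definition 3.** Let $w\in\Pi$ satisfy $\xi^Tw>0$ and $\nu^Tw\ge0$. A *ramp with displacement $w$* is a finite family of ellipsoids of axis ratio at most $\chi$ with disjoint closures, together with a $0$-path of $v$ from $0$ to $w$. The path must lie in $\{0\le\xi^Tx\le\xi^Tw\}$, and the closed ellipsoids must lie in $\{0<\xi^Tx<\xi^Tw,\ \nu^Tx\le\nu^Tw\}$.

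Ramps can be scaled and placed end to end. One obstacle can lift the agent, but the fall to the next obstacle may lose more than was gained. We recover the loss by filling the fall with smaller ramps.

**Lemma 7.** *If (8) holds, then for a suitable $\xi$ there is a ramp with $z^Tw>0$.*

*Proof.* **One obstacle.** Let $\sigma=(\chi-1/\chi)/2$. Let $A$ be the identity on $\Pi^\perp$, and let it be
$$\begin{pmatrix}1&-\sigma\\-\sigma&1+2\sigma^2\end{pmatrix}$$
in the basis $(u,z)$ of $\Pi$. This block has $\operatorname{tr}/\sqrt{\det}=\chi+1/\chi$, and $1$ lies between its eigenvalues. So $A$ has condition number $\chi^2$.

Define $q$ by $Aq=u+\tan\alpha\,z$ and put $p'=q-2u$. Then $Ap'=-u+(\tan\alpha+2\sigma)z$. Since $u^TA(p'+q)=0$, both points lie on the boundary of $\mathcal E=\{x^TAx<q^TAq\}$. They have the same height.

Parametrize $\partial\mathcal E\cap\Pi$ by the normal $\mathbf n=\cos\phi\,z+\sin\phi\,u$. The point $q$ has $\phi=\pi/2-\alpha$ and normal $\nu$. The point $p'$ has $\phi=-\phi_0$, where $\cot\phi_0=\tan\alpha+2\sigma$. By (8), $\phi_0<\alpha+\theta$. Also $\phi_0<\pi/2$, since equality would force $\alpha=0$ and $\theta>\pi/2$.

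Choose $\phi_1$ with $\phi_0<\phi_1<\min\{\alpha+\theta,\pi/2\}$, and let $p$ be the point with $\phi=-\phi_1$. It is strictly lower than $p'$, hence than $q$. For $-\phi_1\le\phi\le\pi/2-\alpha$ we have
$$\lambda:=-v^T\mathbf n=\frac{\cos(\phi+\alpha)}{\cos\alpha}\ge0,\qquad v+\lambda Q\mathbf n=\frac{\sin(\phi+\alpha+\theta)}{\cos\alpha\cos\theta}\,J\mathbf n .$$
The last coefficient is positive, and $J\mathbf n$ is the tangent along which $\phi$ increases. So a $0$-path slides from $p$ to $q$ in finite time.

Take $\xi=-\mathbf n(p)$, which satisfies $\xi^Tv>0$ and $\xi^Tu>0$. Fix $s>0$ so small that $\Delta=q-p+2sv$ has positive height. Strict convexity of $\mathcal E$ gives $\xi^T\Delta>0$ and $\nu^T\Delta>0$.

**Recursion.** Let $L$ be the diameter of $\mathcal E$, and take any ramp with $\xi^Tw=L$. The segment from $q+sv$ to $q+sv+w$ lies in $\{\nu^Tx\ge\nu^Tq\}$ and does not contain $q$. It therefore misses the closure of $\mathcal E$.

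Place $N$ copies of the ramp, each scaled by $1/N$, end to end along this segment. For large $N$ their obstacles and paths also miss the closure of $\mathcal E$. Consider the path that falls from $p-sv$ to $p$, slides to $q$, falls to $q+sv$, and then follows the copies. The closure of $\mathcal E$ lies in $\{\xi^Tp\le\xi^Tx\le\xi^Tp+L,\ \nu^Tx\le\nu^Tq\}$. After a translation we thus have a ramp with displacement $\Delta+w$.

Rescaling shows that $w$ can be replaced by $L(\Delta+w)/(\xi^T\Delta+L)$. This map is a contraction whose fixed point is a positive multiple of $\Delta$. Starting from a free fall with no obstacles, finitely many iterations give positive height. ∎

When $n\ge3$, sliding can amplify deviations from $\Pi$. We correct them with balls that only touch the nominal path. Write $\mathcal B(x,\rho)$ for the open ball of radius $\rho$ about $x$.

**Lemma 8.** *If (8) holds, there is a ramp with displacement $u$ such that, for all small $\rho$, every $\rho^2$-path of $v$ starting in $\mathcal B(0,\rho)$ stays within $O(\rho)$ of the path of the ramp until it reaches $\mathcal B(u,\rho)$, which it does in bounded time.*

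*Proof.* Precede the ramp of Lemma 7 by a free fall that cancels its gain in height. The total displacement is a positive multiple of $u$, and we scale it to $u$. The path starts with $\bar y(\tau)=\tau v$ for $0\le\tau\le T_0$.

Let $\nu_1=\nu$, and let $\nu_2,\dots,\nu_{n-1}$ be an orthonormal basis of $\Pi^\perp$. These vectors span $v^\perp$, and $\nu_i^TQ\nu_j$ equals $1$ if $i=j$ and $0$ otherwise. At $2(n-1)$ successive interior points of the initial fall, place balls tangent to it with outer normals $\nu_1,-\nu_1,\nu_2,-\nu_2,\dots$ at the points of contact. If the balls are small, we still have a ramp.

Let $y$ be a $\rho^2$-path from $\mathcal B(0,\rho)$ and let $D=y-\bar y$. Lemma 6 gives $D=O(\rho)$. Consider one ball, with normal $\mathbf m$ at its point of contact. It can push only within $O(\sqrt\rho)$ of that point. While $y$ passes it, therefore,
$$\dot D=\lambda\big(Q\mathbf m+O(\sqrt\rho)\big)+O(\rho^2).$$
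The component along $\mathbf m$ shows that $\int\lambda=O(\rho)$. So the coordinates of $D$ along the other $\nu_j$ change by $O(\rho^{3/2})$.

The coordinate $\mathbf m^TD$ is nondecreasing up to $O(\rho^2)$. It is at least $-O(\rho^2)$ when $\bar y$ is at the point of contact, because $y$ is outside the ball. It receives pushes only while $\mathbf m^TD\le\rho^2$, because the ball lies in $\{\mathbf m^Tx\le0\}$. Passing the ball thus replaces $\mathbf m^TD$ by $(\mathbf m^TD)^++O(\rho^2)$.

It follows that the pair $\pm\nu_j$ reduces $\nu_j^TD$ to $O(\rho^2)$. At a fixed time $\tau_1<T_0$ after the last ball, $y(\tau_1)=\bar y(\tau_1+\tau')+O(\rho^{3/2})$ for some $\tau'=O(\rho)$. Shift time and apply Lemma 6 again. The path arrives within $O(\rho^{3/2})<\rho$ of $u$. ∎

We call this ramp a *step*, and we now close a sequence of steps around the goal.

**Lemma 9.** *Let (8) hold and let $\eta>0$. There are $R,\delta>0$, a point $x^\circ$ of norm $2R$, and obstacles in $\{R/2<\|x\|<3R/2\}$ that form a $(\chi,\eta)$-world, with the following property. Every $\delta$-path of $-Px$ starting in $\mathcal B(x^\circ,\delta)$ stays in $\{\|x\|>R/2\}$ and, if continued forever, circles the goal forever.*

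*Proof.* Take a regular $N$-gon in $\Pi$ with center $0$, unit sides and circumradius $R$. Put a step on the side with outer normal $z$, and copy it to the other sides by rotations of $\Pi$.

Within any fixed distance of the first vertex, as $N\to\infty$, the field $-Px/R$ converges to $v$. The configuration there converges to the straight chain of translates of the step by $ju$, $j\in\mathbb Z$. In this chain the obstacles of different steps lie in disjoint open slabs. Hence for large $N$ the obstacles have disjoint closures, and the path of each step keeps a fixed distance from the obstacles of the others. All obstacles lie within a fixed distance $C$ of the polygon, so $r_i\le\eta\|c_i\|$ for large $N$.

Fix a small $\rho$, then take $N$ large and $\delta\le\rho^2$. After time is rescaled by $R$, a $\delta$-path of $-Px$ near a step is a $\rho^2$-path of the frozen field. By Lemma 8 it stays near the step and passes from the $\rho$-ball about one vertex to the $\rho$-ball about the next. This repeats indefinitely.

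It remains to find an entrance. In the straight chain, consider the rising ray $\{\rho\nu/2-\tau v:\tau\ge0\}$. It misses the closed obstacles of the steps with $j<0$, which lie in $\{\nu^Tx\le0\}$. It also misses those with $j\ge0$, which lie in $\{\xi^Tx>\rho\}$ for small $\rho$.

For large $N$, the corresponding backward orbit of $\dot x=-Px$ therefore misses all obstacles until its norm exceeds $R+C$. After that its norm keeps increasing. Let $x^\circ$ be its point of norm $2R$. For small $\delta$, every $\delta$-path from $\mathcal B(x^\circ,\delta)$ follows this orbit into the $\rho$-ball about the vertex. ∎

### B. Trapping from Every Direction

The staircase captures a narrow beam. The next lemma sends every incoming path into that beam. It does not require (8).

**Lemma 10.** *Let $\eta,\delta_1>0$ and $x^\circ\ne0$. There are $\delta>0$, a shell $\{\|x^\circ\|<\|x\|<R_1\}$, and finitely many disjoint closed balls in it with $r_i\le\eta\|c_i\|$, such that every $\delta$-path of $-Px$ that crosses the shell inwards ends in $\mathcal B(x^\circ,\delta_1)$.*

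*Proof.* See Appendix D. ∎

We are ready for the main result.

**Theorem 3.** *Let $n\ge2$ and $\eta>0$, let (8) hold, and take $f_0,P,Q$ as in (9). There are $r_0>0$ and obstacles in $\mathcal B(0,1)$ that form a $(\chi,\eta)$-world in every workspace $\{\|x\|\le R_0\}$ with $R_0\ge2$, and for which the following holds. For any estimator satisfying Assumption 3 with these $P,Q$, and every sufficiently large $k$, there is $c>0$ such that*
$$\Pr\big(\|x_t\|\le r_0\text{ for some }t\big)\le2n\exp(-c/\varepsilon_0^2)$$
*for all sufficiently small $\varepsilon_0$ and all $x_0$ with $1\le\|x_0\|<R_0$.*

*If also $\eta\le\eta_0$ and Assumption 4 holds, the only zeros of $h_k$ for large $k$ are the goal and one hyperbolic saddle per obstacle.*

*Proof.* Surround the staircase of Lemma 9 by the funnel of Lemma 10, and scale the outer sphere to radius one. We obtain $\delta,r_0>0$ such that no $\delta$-path of $-Px$ in the closed unit ball joins the unit sphere to $\{\|x\|\le2r_0\}$.

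On $\{\|x\|\le3/2\}$, consider the terms of (3) due to the wall, to $b$, and to obstacles with $d_i>\delta/2$. Their sum has norm at most $\delta/2$ when $k$ is large. Fix such a $k$. The remaining terms of $-h_k(x_t)$ are $-Px_t$ and pushes $\lambda_iQ\mathbf n_i(x_t)$ with $\lambda_i=f_0\|\nabla\beta_i\|/(k\beta_i)$. By Lemma 1, the iterates keep a positive distance from the obstacles and the $\lambda_i$ are bounded, uniformly in $x_0$ and $\varepsilon_0$.

Take $M=0$ in (6), and suppose that $\sup_t\|M_t\|\le\Delta$ and $\varepsilon_0B\le\Delta$. For a small fixed $\Delta\le r_0$, the curve $y$ avoids the obstacles and is pushed only where $d_i(y)\le\delta$. Replacing $x_t$ by $y$ in $Px_t$ and $\mathbf n_i(x_t)$ changes the velocity by at most $\delta/2$. So $y$ is a $\delta$-path while it is in the unit ball. It follows that $\|y\|>2r_0$ and $\|x_t\|>r_0$ at all times.

The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives
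$$\Pr\Big(\sup_t\|M_t\|>\Delta\Big)\le2n\exp\Big(-\frac{\Delta^2}{8nB^2\sum_t\varepsilon_t^2}\Big).$$
Since $\sum_t\varepsilon_t^2$ is a constant times $\varepsilon_0^2$, the bound follows.

For the last claim, Lemma 5 describes the zeros in the collars. Outside them, the wall contributes positively to $\nabla f_0^Th_k$ and the other repulsive terms of $h_k$ are $O(f_0/k)$. Thus $\nabla f_0^Th_k>0$ there for large $k$, except at the goal. ∎

Theorems 2 and 3 show that (5) cannot be improved, apart from the case of equality. The failure cannot be detected from the equilibria, which have the same number and type as those of $\varphi_k$. It also persists when the bias is made to meet the other requirements of [1].

**Corollary 2.** *For each $n\ge2$ there are a world satisfying (1) and bounded repulsive estimates with mean $\beta\nabla f_0-f_0\nabla\beta/k+\tilde b_k$ for which both conclusions of Theorem 3 hold. The bias $\tilde b_k$ is smooth, vanishes near $\partial\mathcal F$, and is uniformly $O(1/k)$.*

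*Proof.* Take $\alpha=0$, any $\theta>0$, and $\chi$ large enough for (8). Take $\eta\le\eta_0$ with $2\chi\eta<1$. Let $\psi$ be a smooth cutoff that vanishes near $0$ and equals $1$ on $[1,\infty)$. Use (4) with $Q$ replaced by $I+\psi(k^2\beta)\tan\theta\,J$. Then $\tilde b_k=-(f_0/k)\psi(k^2\beta)\tan\theta\,J\nabla\beta$ has the stated properties.

Near each boundary component, $-\hat g_t^T\nabla\beta_i\ge c/k-C\beta_i$ with constants independent of $k$. So we may take $\gamma$ of order $1/k$. For large $k$, the layer $\{\beta\le k^{-2}\}$ then contains no equilibria. By Lemma 1 it also contains no iterate of norm at most $3/2$. The proof of Theorem 3 is therefore unaffected by the cutoff. ∎

Hence the Regularity Assumption cannot be deleted from the theorem on biased estimates in [1]. Nor can it be replaced by the requirement that the equilibria keep their number and type.

## VI. Alternative Controllers

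The proof of the probability bound in Theorem 3 is unchanged if $f_0/k$ is replaced by $1/k$ in (3). It therefore covers the logarithmic barrier of [1]. The construction also applies to the safety filter
$$\dot x=-Px+\frac{(\nabla\bar\beta^TPx-k\bar\beta)^+}{\|\nabla\bar\beta\|^2}\nabla\bar\beta,\qquad\bar\beta=\prod_{i\ge1}\beta_i,\tag{10}$$
which has exact knowledge of the obstacles. The correction is read as zero when its numerator vanishes.

**Corollary 3.** *Let $\theta=0$ and $\tan\alpha>1/\chi$, and take $P$ and the obstacles from Theorem 3. For all large $k$, no solution of (10) starting outside the unit ball approaches the goal, and the solutions from an open set of initial conditions circle it forever.*

*Proof.* For $\theta=0$, condition (8) is $\tan\alpha>1/\chi$. In the unit ball the correction in (10) has norm at most $\|Px\|$. It acts only within $O(1/k)$ of an obstacle, where its direction is $\mathbf n_i+O(1/k)$. The solutions are thus $O(1/k)$-paths, and Lemmas 9 and 10 apply. ∎

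For $n=2$ these are bounded solutions that converge to no equilibrium, however large $k$ is. Proposition 4.5 in the arXiv version of [8], which excludes such solutions in the plane, therefore needs an additional hypothesis.

## VII. Numerical Examples

The table evaluates the threshold in three cases. The value $\chi=\sqrt2$ is the largest axis ratio in the elliptical experiments of [1].

| Axis ratio $\chi$ | Critical $\alpha$ if $\theta=0$ | Critical $\theta$ if $\alpha=0$ | Critical $\alpha$ if $\alpha=\theta$ |
|---|---|---|---|
| $1$ | $45^\circ$ | $90^\circ$ | $30^\circ$ |
| $\sqrt2$ | $35.3^\circ$ | $54.7^\circ$ | $21.2^\circ$ |
| $2$ | $26.6^\circ$ | $33.7^\circ$ | $14.8^\circ$ |
| $10$ | $5.7^\circ$ | $5.8^\circ$ | $2.9^\circ$ |

For large $\chi$, the tolerable total error $\alpha+\theta$ is asymptotic to $1/\chi$ radians.

## VIII. Conclusions

We found the amount of linear miscalibration that stochastic artificial potentials of large order tolerate among small ellipsoids. Below the threshold, the bias need not vanish at the boundary or decay with $k$. Above it, obstacles that each create only a saddle can together make the goal unreachable with high probability.

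The case of equality is not decided here. The examples use obstacles of very different sizes with narrow gaps, so a lower bound on the gaps may allow larger errors. They concern controllers with short range repulsion, and do not apply to an agent that uses memory to recalibrate its sensors.

## Appendix

### A. Proof of Lemma 3

By (7) and compactness, there are levels $\ell_i>0$ such that on $\partial\mathcal O_i$
$$f_0\ge\ell_i\ \Rightarrow\ \phi_i<\pi/2-\alpha,\qquad f_0\le\ell_i\ \Rightarrow\ \phi_i>\alpha+\theta .$$

We first tilt $f_0$ near the lower part of each obstacle. At a boundary point with $f_0\le\ell_i$, there is $\psi\ge0$ such that $w=\nabla f_0-\psi\nabla\beta_i$ satisfies
$$\angle(w,\nabla f_0)<\pi/2-\alpha,\qquad\angle(w,\mathbf n_i)>\pi/2+\theta.\tag{11}$$
If $\phi_i>\pi/2+\theta$, take $\psi=0$. Otherwise, increasing $\psi$ turns $w$ away from $\mathbf n_i$ through every angle in $[0,\pi-\phi_i)$, and an angle slightly above $\pi/2+\theta-\phi_i$ works.

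Both conditions in (11) define open convex cones, and $\psi=0$ satisfies the first. A partition of unity therefore gives smooth functions $\psi_i\ge0$, with disjoint compact supports near $\partial\mathcal O_i$, that have two properties. The first condition holds on the support for $\psi=s\psi_i$ and all $s\in[0,1]$. The second holds for $\psi=\psi_i$ on $\partial\mathcal O_i\cap\{f_0\le\ell_i\}$. Define on $\mathcal F$
$$F=f_0-\sigma\sum_{i\ge1}\psi_i\big(1-\exp(-\beta_i/\sigma)\big).$$
On the support of $\psi_i$ we have $\nabla F=\nabla f_0-\exp(-\beta_i/\sigma)\psi_i\nabla\beta_i+O(\sigma)$. On $\partial\mathcal O_i$ the error term vanishes and $F=f_0$. Fix $\sigma$ so small that, except at the goal, $\nabla F\neq0$ and $\angle(\nabla F,\nabla f_0)$ is uniformly less than $\pi/2-\alpha$.

By compactness, every small $\delta<\delta_1$ has the following properties.

- On $\{0\le\beta_i\le2\delta,\ F\le\ell_i\}$ we have $\angle(\nabla F,\mathbf n_i)>\pi/2+\theta$.
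- On $\{0\le\beta_i\le2\delta,\ F\ge\ell_i\}$ we have $\phi_i<\pi/2-\alpha$.
- The layers $\{0\le\beta_i\le2\delta\}$, $i\ge0$, are disjoint and miss the goal, and $F=f_0$ on the layer with $i=0$.

Choose $L$ with $L\delta>\max_{\mathcal F}F$, and set
$$V=\min\Big\{F,\ \min_{i\ge1}\big(\ell_i+L(\beta_i-\delta)^+\big)\Big\},\qquad\mathcal C_i=\{0<\beta_i\le\delta,\ F\ge\ell_i\}.$$
Since $V=\ell_i$ on $\mathcal C_i$, it takes finitely many values on $\Lambda=\{0\}\cup\bigcup_i\mathcal C_i$. We check each function that can attain the minimum at an interior point $x\notin\Lambda$.

Consider $\nabla F^Th_k$. Any term of (3) with $\beta_i\le\delta$ contributes positively. For $i\ge1$ this is because $F<\ell_i$, and for $i=0$ it is because $\nabla F=-\nabla\beta_0$. The other repulsive terms and $b$ contribute $O(f_0\|\nabla F\|/k)$. The term $P\nabla f_0$ contributes at least $c\|\nabla F\|\|\nabla f_0\|$. Since $f_0\le\|x\|\|\nabla f_0\|$, for large $k$ we get $\nabla F^Th_k\ge\frac c2\|\nabla F\|\|\nabla f_0\|$ off $\Lambda$.

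If the $i$-th function attains the minimum at $x$, then $\delta<\beta_i<2\delta$ and $F>\ell_i$. On this open set $\nabla\beta_i^TP\nabla f_0\ge c$ and $h_k=P\nabla f_0+O(1/k)$. So $\nabla\beta_i^Th_k\ge c/2$ for large $k$.

The gradients are continuous and $h_k$ is locally bounded, so Lemma 2 applies with the compact set from Lemma 1. Thus $\operatorname{dist}(x_t,\Lambda)\to0$. The steps tend to zero, so the iterates approach either the goal or a single $\mathcal C_i$. ∎

### B. Proof of Lemma 5

We first show that a matrix turning by at most $\alpha$ satisfies
$$w^TPw\ge\tfrac14\cos^3\!\alpha\,\|P\|\,\|w\|^2.\tag{12}$$
Let $\sigma_1\ge\sigma_n>0$ be the extreme eigenvalues of its symmetric part, with orthonormal eigenvectors $w_1,w_n$. The vectors $w_\pm=w_n\pm\sqrt{\sigma_n/\sigma_1}\,w_1$ have norm at least one and satisfy $w_\pm^TPw_\pm=2\sigma_n$. Hence $\|Pw_\pm\|\le2\sigma_n/\cos\alpha$. Subtracting and using $\|Pw_1\|\ge\sigma_1$ gives $\sqrt{\sigma_1\sigma_n}\le2\sigma_n/\cos\alpha$. Together with $\|P\|\le\sigma_1/\cos\alpha$, this proves (12).

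In particular, the condition numbers of $P$ and $Q$ are bounded in terms of $\alpha$ and $\theta$. Below, $C$ depends only on $\alpha,\theta,\chi$, and the world is a $(\chi,\eta)$-world. Write
$$h_k=f_0Q(H-\Psi),\qquad\Psi=\tfrac1k\nabla\log\beta_i.$$
Then $H=Q^{-1}P\nabla\log f_0+O(1/k)$ in the Lipschitz norm on the closed collar, which lies within $2r_i$ of $c_i$.

Since $\|\nabla f_0\|^2\le2\lambda_{\max}f_0$, within that distance of $c_i$ we have
$$\|\nabla^2\log f_0\|\le\frac{2\lambda_{\max}}{f_0}\le\frac{2\kappa}{\|x\|}\|\nabla\log f_0\|\le\frac{4\eta}{r_i}\|\nabla\log f_0\|.$$
So $\|\nabla\log f_0\|$ varies there by a bounded factor. Hence there is $H_0>0$ such that, for large $k$, on the closed collar
$$\|H\|\ge H_0,\qquad\|H(x)-H(x')\|\le C\eta H_0\|x-x'\|/r_i.\tag{13}$$

Next we claim that, for $x,x'\in\mathcal N_i$,
$$\|x-x'\|\le6\chi r_i\,\|\Psi(x)-\Psi(x')\|/\|\Psi(x')\|.\tag{14}$$
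Write $A_i^{1/2}(x-c_i)=\rho w$ with $\|w\|=1$ and $1<\rho\le2$. Then $\Psi=A_i^{1/2}g(\rho)w$, where $g(\rho)=2\rho/(k(\rho^2-1))$. Put $D=\|g(\rho)w-g(\rho')w'\|/g(\rho')$. We have $\|w-w'\|\le2D$. Because $\rho g(\rho)$ decreases, also
$$D\ge|g(\rho)/g(\rho')-1|\ge|\rho'/\rho-1|\ge|\rho-\rho'|/2.$$
Thus $\|\rho w-\rho'w'\|\le6D$. Returning to the original coordinates gives (14).

The map $\Psi$ is a bijection from $\{\beta_i>0\}$ to $\mathbb R^n\setminus\{0\}$. For large $k$, $\Psi^{-1}\circ H$ maps the closed collar into its interior. By (13) and (14), it is a contraction when $\eta$ is small. Its fixed point $s_i$ is the unique zero of $h_k$ in the collar.

Let $W_i(x)=H(s_i)^Tx-\frac1k\log\beta_i(x)$, so that $\nabla W_i=\Psi(s_i)-\Psi$. By (13) and (14), $\|H-H(s_i)\|\le C\eta\|\nabla W_i\|$. Applying (12) to $Q$ gives
$$\nabla W_i^Th_k\ge f_0\|Q\|\big(\tfrac14\cos^3\theta-C\eta\big)\|\nabla W_i\|^2 .$$
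For small $\eta$, this is at least a positive multiple of $\|x-s_i\|^2$ by (14).

Expanding at $s_i$ shows that $\nabla^2W_i\,Dh_k$ has positive definite symmetric part there. The inertia theorem [15] states that if $S$ is symmetric and $SX+X^TS$ is positive definite, then $X$ has no imaginary eigenvalues and has the same inertia as $S$. In the normalized coordinates, the Hessian of $W_i$ is a positive multiple of $2\rho^2ww^T/(\rho^2-1)-I$. It has one positive and $n-1$ negative eigenvalues, which completes the proof. ∎

### C. Proof of Lemma 6

We straighten the direction of the pushes, a standard device for reflected processes [14]. Since $\mathbf n_i^TQ\mathbf n_i=1$, each boundary point has a smooth chart $(p,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $Q\mathbf n_i=\partial_s$ and the obstacle is $\{s<0\}$. On the free side, $s\le C_0d_i$. In this chart a $\delta$-path satisfies
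$$\dot p=v_p(p,s)+O(\delta),\qquad\dot s=v_s(p,s)+O(\delta)+\lambda,$$
where $v_p$ and $v_s$ are Lipschitz.

Let $(\bar p,\bar s)$ be the coordinates of $\bar y$, and put $D=\|p-\bar p\|+\max\{|s-\bar s|,C_0\delta\}$. If $|s-\bar s|>C_0\delta$, the path with the larger value of $s$ is not being pushed. A push on the other path only reduces $|s-\bar s|$. Hence $\dot D\le CD$ almost everywhere. Away from the obstacles, $\|\dot y-\dot{\bar y}\|\le\delta$.

Split $[0,T]$ into finitely many intervals, on each of which $\bar y$ stays in a compact subset of one chart or away from all obstacles. Gronwall's inequality on each interval gives the bound. For small $\Delta$, the same bound keeps $y$ in the corresponding region. ∎

### D. Proof of Lemma 10

Label the orbits of $\dot x=-Px$ by the point where they cross the unit sphere, and measure their alignment with the target orbit:
$$\omega(x)=\exp\big(\tan\alpha\,\log\|x\|\,J\big)\frac{x}{\|x\|},\qquad G(x)=\omega(x^\circ)^T\omega(x).$$
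The flow maps $\exp(-\tau P)$ are similarities that commute with $P$ and $Q$ and preserve $\omega$. So shells containing balls can be moved to any scale and nested. For small $\delta$, their bounding spheres can be crossed only inwards. It suffices to construct the following two kinds of shell, each valid for small $\delta$.

1. For some $\sigma>0$, a shell from which every path exits with $G\ge-1+\sigma$.
2. For each $\sigma\in(0,1)$, a number $\sigma'>0$ and, for each $|s|\le1-\sigma$, a shell in which entering with $G\ge s$ implies exiting with $G\ge s+\sigma'$.

Indeed, for any small $\sigma$, one shell of the first kind followed by finitely many of the second gives $G\ge1-\sigma$. On the sphere through $x^\circ$, this places the path within $\sqrt{2\sigma}\|x^\circ\|$ of $x^\circ$.

**The first kind.** Let $x_1=-\omega(x^\circ)$. In the shell $\{1/2\le\|x\|\le2\}$, place one small ball with $x_1$ on its boundary and outer normal there in the direction of $-Px_1$. The forward orbit of $x_1$ does not return to the ball.

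Let $d$ be the distance to the ball. In some $\mathcal B(x_1,2\rho)$, both $-Py+E$ and $Q\mathbf n$ make uniformly acute angles with $\mathbf n=\nabla d$. So $\dot d\ge c\|\dot y\|$ there, with $0<c\le1$. A path coming from outside therefore has $d\ge c\rho$ whenever it is in $\mathcal B(x_1,\rho)$. In particular it never enters $\mathcal B(x_1,c\rho)$.

A path that exits with $G<-1+\sigma$ ends near the orbit of $x_1$. Traced backwards, it follows this orbit into $\mathcal B(x_1,c\rho)$ when $\sigma$ and $\delta$ are small. This is a contradiction.

**The second kind.** Here $C$ depends only on $\sigma,\alpha,\theta$. For a unit vector $w$ with $G(w)=s$, we have $\|\nabla G(w)\|\ge\sqrt{1-s^2}\ge\sqrt\sigma$. Let $\mathbf m$ be the direction of $\nabla G(w)$. Let $\mathcal B_w$ be the ball of radius $r$ centered at $w-(r-r^2)\mathbf m$. It contains $\mathcal B(w,r^2)$.

Suppose that $x$ is outside $\mathcal B_w$, within $r^2$ of it, and has $G(x)\ge s-r^2$. Taylor's formula gives $\mathbf m^T(x-w)\ge-Cr^2$, and hence $\mathbf m^T\mathbf n(x)\ge1-Cr$. Since $\mathbf m^TQ\mathbf m=1$, we can fix $r\le\min\{\eta/2,1/8\}$ so small that at all such points
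$$\nabla G(x)^TQ\mathbf n(x)\ge\sqrt\sigma/2.\tag{15}$$

Let $\sigma'\le r^2/2$, and let $w_1,\dots,w_N$ be a $\sigma'$-net of $\{\|w\|=1,\ G(w)=s\}$. Use the disjoint balls $\exp(-jP)\mathcal B_{w_j}$ in the shell $\{\exp(-N-1)\le\|x\|\le1\}$. Set
$$\Gamma=G-\frac{\sigma'}{N+1}\log\|x\|,$$
so that $G\le\Gamma\le G+\sigma'$ in the shell.

As $\delta\to0$, the drift $-Py+E$ contributes $\sigma'/(N+1)+o(1)$ to $\dot\Gamma$ and $o(1)$ to $\dot\omega$. While $\Gamma\ge s-\sigma'$, inequality (15) applies at every push. A push by ball $j$ then contributes at least $\lambda\exp(j)(\sqrt\sigma/2-C\sigma')$ to $\dot\Gamma$ and at most $C\lambda\exp(j)$ to $\|\dot\omega\|$. Taking $\sigma'$ small and then $\delta$ small, we obtain
$$\|\dot\omega\|\le C\dot\Gamma .$$
In particular, $\Gamma$ never decreases along a path that enters with $G\ge s$.

Suppose that such a path exits with $G<s+\sigma'$. Then $s\le\Gamma<s+2\sigma'$ throughout. Its initial label is within $C\sigma'$ of some $w_j$, and the label moves by at most $2C\sigma'$. If $\sigma'$ is a small enough multiple of $r^2$, the label stays in $\mathcal B(w_j,r^2)$. When $\|y\|=\exp(-j)$, the point $y=\exp(-jP)\omega(y)$ is then inside ball $j$, which is impossible. ∎
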